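\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cC{\mathcal C}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\ba{\mathbf a}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\fm{\mathfrak m}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cro}{cr}

\begin{document}

\title{On the possible limit spectra of sample covariance matrices from large tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all limiting spectral distributions of sums of $m\sim cn^k$ independent projections onto $k$-fold tensor products of i.i.d.\ isotropic unit vectors in $\bC^n$, when $k/n\to\infty$ and the law of the base vector may depend on $k$. Apart from the Mar\v{c}enko-Pastur law, the limits form a family given by a formula of L\'evy-Khintchine type. This family contains the Poisson law, and each of its members occurs and has unbounded support. The condition $k/n\to\infty$ cannot be weakened. For i.i.d.\ centered entries of unit modulus, the limit is the Mar\v{c}enko-Pastur law whenever $n\ge3$, while for $n=2$ the other limits correspond bijectively to the finite measures on $[0,1]$. A four-point entry distribution depending on $k$ gives a limit whose support has infinitely many components.
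\end{abstract}

\section{Introduction}

Let $n\ge2$ and let $\y\in\bC^n$ be an \emph{isotropic unit vector}, that is, a random vector with
\begin{equation}\label{eq:iso}
\|\y\|=1,\qquad \bE[\y\y^*]=I_n/n .
\end{equation}
From i.i.d.\ copies $\y_j^{(l)}$ of this base vector we form $Y_j=\y_j^{(1)}\otimes\cdots\otimes\y_j^{(k)}\in\bC^N$, where $N=n^k$. Given real weights $\tau_1,\tau_2,\ldots$, we study the empirical spectral distribution (ESD) of
\begin{equation}\label{eq:M}
M_{n,k,m}=\sum_{j=1}^m\tau_jY_jY_j^*.
\end{equation}
All limits are taken as $k\to\infty$. The integers $n,m$ and the law of $\y$ may depend on $k$, and $n$ may stay bounded. We always assume that, for some $c,A\in(0,\infty)$ and all $q\ge1$,
\begin{equation}\label{eq:ass}
\frac mN\to c,\qquad \frac1m\sum_{j=1}^m\tau_j^q\to m_q^{(\tau)},\qquad |m_q^{(\tau)}|\le A^qq^q.
\end{equation}

Ambainis, Harrow and Hastings \cite{AHH} proposed sums of random product states as a quantum version of throwing balls into bins. If $\tau_j\equiv1$ and $\y$ is uniform on an orthonormal basis, the eigenvalues of \eqref{eq:M} are occupation numbers, and the ESD tends to the Poisson law of mean $c$. If $\y$ is uniform on the sphere, $k$ is fixed and $n\to\infty$, they showed that the limit is instead the Mar\v{c}enko-Pastur law of mean $c$ \cite{MP}.

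Later work let $k$ grow, mostly for $\y=n^{-1/2}(\xi_1,\ldots,\xi_n)$ with i.i.d.\ standardized entries. Lytova \cite{Lytova} treated $k=o(n)$. Collins, Yao and Yuan \cite{CYY} treated $k$ of order $n$, where the fluctuations of $\|\y\|$ change the limiting moments. For $|\xi_1|=1$ these fluctuations are absent, and Yuan \cite{Yuan} proved the Mar\v{c}enko-Pastur law as $n,k\to\infty$ at arbitrary relative speed. The case of fixed $n$ was left open there. Yaskov \cite{Yaskov} gave another proof for arbitrary $k=k(n)$. Normalized vectors with $k=o(n)$ are treated in \cite{Yuan2}, and moments for entries of non-constant modulus in \cite{Yuan3}. All these results require $n\to\infty$.

We ask how far the universality found in \cite{Yuan} extends in the regime $k\gg n$, and what replaces it when it fails. With no assumption on $\y$ beyond \eqref{eq:iso}, we find all the limits in this regime.

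We need some notation. Let $\cC_{s,p}$ be the set of sequences $\alpha\in[s]^p$ in which the values $1,\ldots,s$ all occur and first appear in this order. Let $\deg_v(\alpha)$ be the number of occurrences of $v$. Two values $u\ne v$ \emph{cross} if $(u,v,u,v)$ or $(v,u,v,u)$ is a subsequence of $\alpha$, and $\alpha$ is \emph{non-crossing} if no two values cross. Let $G(\alpha)$ be the directed multigraph on $[s]$ with the $p$ edges $\alpha_t\to\alpha_{t+1}$, where $\alpha_{p+1}=\alpha_1$. For a connected component $D$ of $G(\alpha)-v$, let $d_v(D)$ be the number of edges from $v$ to $D$.

The set
\[
\nabla=\Big\{\ba=(a_1,a_2,\ldots):\ a_1\ge a_2\ge\cdots\ge0,\ \sum_i a_i\le1\Big\}
\]
is compact in the product topology. Put $\nabla_n=\{\ba\in\nabla:a_1+\cdots+a_n=1\}$ and $\one=(1,0,\ldots)$. Let $P_1=1$ and $P_d(\ba)=\sum_ia_i^d$ for $d\ge2$, and define
\begin{equation}\label{eq:h}
P_{\alpha,v}=\prod_DP_{d_v(D)},\qquad h_\alpha=\sum_{v=1}^s\frac{1-P_{\alpha,v}}{1-P_2},
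\end{equation}
where $D$ runs over the components of $G(\alpha)-v$. At the point $\one$ the function $h_\alpha$ is defined by continuity (see Section \ref{sec:prel}). For a finite Borel measure $\Lambda$ on $\nabla$, let $\mu_\Lambda$ be the probability measure with moments
\begin{equation}\label{eq:LK}
\int x^p\,\mu_\Lambda(dx)=\sum_{s=1}^pc^s\sum_{\alpha\in\cC_{s,p}}\exp\Big(-\int_\nabla h_\alpha\,d\Lambda\Big)\prod_{v=1}^sm^{(\tau)}_{\deg_v(\alpha)}.
\end{equation}
Its existence and uniqueness are proved along with Theorem \ref{thm:main}. Replacing the exponential by the indicator that $\alpha$ is non-crossing gives the limit law of \cite{Yuan}, which we call $\mu_\infty$. For $\tau_j\equiv1$, $\mu_\infty$ is the Mar\v{c}enko-Pastur law and $\mu_0$ is the Poisson law.

Finally, let $y_1,\ldots,y_n$ be the coordinates of $\y$ in a deterministic orthonormal basis, and let $\ba(\y)\in\nabla_n$ be the decreasing rearrangement of $(|y_i|^2)_i$. Set
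\begin{equation}\label{eq:Lk}
\eps=1-\bE\sum_{i=1}^n|y_i|^4,\qquad \Lambda_k(d\ba)=k\,\big(1-P_2(\ba)\big)\,\bP\big(\ba(\y)\in d\ba\big),
\end{equation}
so that $\Lambda_k(\nabla)=k\eps$. The basis is \emph{optimal} if it minimizes $\eps$. It is \emph{stationary} if
\begin{equation}\label{eq:stat}
\bE\big[(|y_i|^2-|y_j|^2)\,y_i\bar y_j\big]=0\quad\text{for all }i,j.
\end{equation}
Optimal bases exist and are stationary (Lemma \ref{lem:basis}). Our main result is the following classification.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:iso}, \eqref{eq:ass} and $k/n\to\infty$.
\begin{enumerate}[(i)]
\item If $\Lambda_k$, computed in a stationary basis, converges weakly to a finite measure $\Lambda$, then the ESD of $M_{n,k,m}$ converges almost surely to $\mu_\Lambda$.
\item If $\Lambda_k(\nabla)\to\infty$ in an optimal basis, then the ESD converges almost surely to $\mu_\infty$.
\item Every subsequence has a further subsequence along which the ESD converges almost surely to $\mu_\infty$ or to some $\mu_\Lambda$. Each of these laws is the limit for some choice of $n=o(k)$ and of base vectors. For a fixed $n\ge2$, the possible limits are exactly $\mu_\infty$ and the $\mu_\Lambda$ with $\Lambda$ supported on $\nabla_n$.
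\end{enumerate}
\end{theorem}

The atom of $\Lambda$ at $\one$ records many small deviations from the basis, and the rest of $\Lambda$ records rare large ones. This resembles the description of a homogeneous fragmentation by erosion and dislocation \cite{Bertoin}. The next theorem shows that $k\gg n$ is exactly the regime in which the classification holds.

\begin{theorem}\label{thm:sharp}
Let $\tau_j\equiv1$ and $c\in(0,\infty)$.
\begin{enumerate}[(i)]
\item Every $\mu_\Lambda$ has unbounded support. Hence, when $k/n\to\infty$, the Mar\v{c}enko-Pastur law is the only possible limit with compact support.
\item If $k/n(k)$ does not tend to infinity, there are base vectors satisfying \eqref{eq:iso} for which the ESD converges almost surely, along a subsequence, to a law different from $\mu_\infty$ and from every $\mu_\Lambda$.
\end{enumerate}
\end{theorem}

For the model of \cite{Yuan} we obtain a necessary and sufficient condition for convergence. We identify $\nabla_2$ with $[0,1]$ through $x=4a_1a_2$.

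\begin{theorem}\label{thm:unit}
Let $\tau_j\equiv1$, $m/n^k\to c\in(0,\infty)$ and $\y=n^{-1/2}(\xi_1,\ldots,\xi_n)$, where the $\xi_i$ are i.i.d., $\bE\xi_1=0$ and $|\xi_1|=1$. The law of $\xi_1$ may depend on $k$.
\begin{enumerate}[(i)]
\item If $n\ge3$, the ESD converges almost surely to the Mar\v{c}enko-Pastur law.
\item If $n=2$, consider the measure
\[
\Lambda_k(dx)=\tfrac k2\,x\;\bP\big((\im\xi_1\bar\xi_2)^2\in dx\big)
\]
on $[0,1]$, whose mass is $k(1-|\bE\xi_1^2|^2)/4$. The ESD converges almost surely if and only if this mass tends to infinity or $\Lambda_k$ converges weakly to a finite measure $\Lambda$. The limit is the Mar\v{c}enko-Pastur law in the first case and $\mu_\Lambda$ in the second. Every finite measure $\Lambda$ on $[0,1]$ occurs, and different measures give different limits.
\end{enumerate}
\end{theorem}

In particular, when $n$ and the law of $\xi_1$ are fixed, the only exception to the Mar\v{c}enko-Pastur law is $n=2$ with $\xi_1^2$ constant, where the limit is Poisson. Here is an explicit limit between the two.

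\begin{corollary}\label{cor}
In Theorem \ref{thm:unit}, let $n=2$ and let $\xi_1$ be uniform on the four points $\pm\exp(\pm\mathrm i\sqrt{2\lambda/k})$, with $\lambda>0$ fixed. Put $q=e^{-\lambda}$. The ESD converges almost surely to a law whose Stieltjes transform $\fm$ satisfies, for $\im z>0$,
\begin{equation}\label{eq:DS}
\fm(z)=\sum_{j\ge0}\frac{e^{-c}c^j}{j!}\,\frac1{qj/b-bz+(1-q)(c-1)},\qquad b=1+(1-q)\fm(z).
\end{equation}
The support of this law has infinitely many connected components.
\end{corollary}

The closest earlier work on the limit laws themselves is that of Benaych-Georges and Cabanal-Duvillard \cite{BGCD}, who studied localized vectors with exchangeable coordinates. For $\tau_j\equiv1$ our laws can also be produced by such vectors (Remark \ref{rem:shuffle}). In particular, the law in Corollary \ref{cor} is the interpolation between the Poisson and Mar\v{c}enko-Pastur laws in \cite[Theorem 1.1]{BGCD}. Tensor vectors need not have any such symmetry, and \eqref{eq:iso} does not single out a basis. What we prove is that a basis emerges, and that the limits are precisely those in \eqref{eq:LK}.

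As in \cite{CYY,Yuan}, we use moments, and each sequence $\alpha$ contributes the $k$th power of a coefficient $K(\alpha)$. A crossing sequence survives only if $|K(\alpha)|=1-O(1/k)$. We show, with constants free of $n$, that this forces $\y$ to lie near an orthonormal basis. We then expand $K(\alpha)$ around a stationary basis, with an error $O(n/k^2)$.

Section \ref{sec:graph} contains these estimates. The three theorems and the corollary are proved in Sections \ref{sec:p1}--\ref{sec:p4}.

\section{Graph combinatorics}\label{sec:graph}

\subsection{Preliminaries}\label{sec:prel}

When speaking of cycles and connectivity we ignore orientation. A loop is a cycle, and so is a pair of parallel edges. For a component $D$ of a graph minus a vertex $v$, the edges with an endpoint in $D$ form a \emph{branch} at $v$. A cycle that uses an edge of a branch lies in that branch.

Since $G(\alpha)$ is traced by a closed walk, it is connected and every edge lies on a cycle. For the same reason, the number of edges from $D$ to $v$ equals $d_v(D)\ge1$. We also have
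\begin{equation}\label{eq:cross}
u,v\text{ cross}\ \Longrightarrow\ d_u(D)\ge2\text{ for the component $D$ of $G(\alpha)-u$ containing }v.
\end{equation}
Indeed, read cyclically, the walk makes two different excursions from $u$ that visit $v$, and each starts with an edge into $D$.

The functions $P_d$ are continuous on $\nabla$ because $a_i\le1/i$, and $P_2=1$ only at $\one$. For $d\ge2$ and $r=1-a_1$ we have $P_d=1-dr+O(r^2)$. Thus $h_\alpha$ extends continuously to $\one$, with
\begin{equation}\label{eq:h1}
h_\alpha(\one)=\frac12\sum_v\ \sum_{D:\,d_v(D)\ge2}d_v(D).
\end{equation}
Writing $1-P_d=(1-\sum_i a_i)+\sum_i a_i(1-a_i^{d-1})$, we see that $1-P_2\le1-P_d\le(d-1)(1-P_2)$ for $d\ge2$. Let $\cro(\alpha)$ be the number of values that cross some other value. Then \eqref{eq:cross} gives
\begin{equation}\label{eq:hb}
\cro(\alpha)\le h_\alpha\le p\quad\text{on }\nabla.
\end{equation}

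A \emph{frame} is a positive measure on the unit sphere of $\bC^n$ under which $xx^*$ integrates to $I_n$. Let $\omega$ be $n$ times the law of $\y$, which is a frame. For $\alpha\in\cC_{s,p}$ define
\begin{equation}\label{eq:K}
W_\alpha(x_1,\ldots,x_s)=\prod_{t=1}^px_{\alpha_t}^*x_{\alpha_{t+1}},\qquad K_\y(\alpha)=\frac1n\int W_\alpha\,d\omega^{\otimes s}.
\end{equation}
The tensor vector $Y=Y_1$ is again an isotropic unit vector, and independence of its factors gives
\begin{equation}\label{eq:power}
K_Y(\alpha)=K_\y(\alpha)^k.
\end{equation}
Since $\iint|x^*x'|^2\,d\omega\,d\omega=n$, the number
\begin{equation}\label{eq:delta}
\delta=1-K_\y(1,2,1,2)=\frac1n\iint|x^*x'|^2\big(1-|x^*x'|^2\big)\,\omega(dx)\,\omega(dx')
\end{equation}
lies in $[0,1]$. Tensor products carry their Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and the constants in $O_p(\cdot)$ depend only on $p$.

\subsection{Crossing sequences}

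We write integrals over graphs as compositions of contractions. This idea is taken from the bounds of Mingo and Speicher \cite{MS} for graphs of matrices.

Let $\Gamma$ be a directed multigraph with two distinct \emph{terminals} $u,v$. Each other vertex $w$ carries a frame $\omega_w$ and a measurable function $f_w$ with $|f_w|\le1$. An edge $w\to w'$ has weight $\bar x_w\cdot x_{w'}$, where the dot is the bilinear product. In the product of the weights, replace every occurrence of $x_u,\bar x_u,x_v,\bar x_v$ by its own vector variable, and integrate against $\prod_wf_w\,d\omega_w$. The result is multilinear in these variables. It therefore defines a bilinear form $B_\Gamma$ on $(\bC^n)^{\otimes E_u}\times(\bC^n)^{\otimes E_v}$, where $E_u,E_v$ are the sets of edges at the terminals.

Let $\Gamma^+$ be $\Gamma$ with one more edge joining $u$ and $v$. We call $\Gamma$ \emph{admissible} if there is no loop at a terminal, $\Gamma-u$ and $\Gamma-v$ are connected, and every edge of $\Gamma^+$ lies on a cycle.

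Branches give examples. Take a branch at $w$ in a connected graph whose edges all lie on cycles. At least two of its edges meet $w$. Split $w$ into two terminals, giving one of these edges to the first and the others to the second. The resulting \emph{split branch} is admissible: both terminals are joined to the connected set $D$, and any cycle broken by the splitting is closed again by the added edge.

\begin{lemma}\label{lem:contr}
If $\Gamma$ is admissible, then $|B_\Gamma(\phi,\psi)|\le\|\phi\|\,\|\psi\|$ for all $\phi,\psi$.
\end{lemma}

\begin{proof}
We use induction on the number of non-terminal vertices. If there are none, $B_\Gamma$ is the dot product. Loops have weight $1$ and may be removed.

Suppose that $\Gamma^+$ has a cut vertex $w$. It is not a terminal, and some component $D$ of $\Gamma^+-w$ contains neither terminal. The corresponding split branch has fewer non-terminal vertices than $\Gamma$. By induction, integrating over the vertices of $D$ produces a function of $x_w$ bounded by $1$. We absorb it into $f_w$ and delete $D$. The remaining graph is admissible, since no cycle or simple path outside the branch needs to enter $D$. The induction hypothesis applies to it.

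Suppose now that $\Gamma^+$ has no cut vertex. By the $st$-numbering theorem of Lempel, Even and Cederbaum \cite{LEC}, the vertices of a $2$-connected graph containing an edge $uv$ can be ordered so that $u$ is first, $v$ is last, and every other vertex has an earlier and a later neighbour. For a non-terminal $w$, let $I$ and $O$ be the non-empty sets of edges joining it to earlier and to later vertices. Let $x^I$ and $x^O$ be the tensor products of the factors $x$ or $\bar x$ that $w$ contributes to these edges.

For $\phi\in(\bC^n)^{\otimes I}$, let $\phi_x$ be its contraction with the first factor of $x^I$ alone. The other factors are unit vectors and $\omega_w$ is a frame, so
\[
\int|\phi\cdot x^I|^2\,d\omega_w\le\int\|\phi_x\|^2\,d\omega_w=\|\phi\|^2.
\]
The same holds for $O$. By the Cauchy-Schwarz inequality, the map
\[
\phi\mapsto\int f_w(x)\,(\phi\cdot x^I)\,x^O\,\omega_w(dx)
\]
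is a contraction from $(\bC^n)^{\otimes I}$ to $(\bC^n)^{\otimes O}$. Tensor it with the identity on the edges of $\Gamma$ that join a vertex before $w$ to a vertex after $w$. Composing these maps in order gives a contraction $T$ with $B_\Gamma(\phi,\psi)=T\phi\cdot\psi$.
\end{proof}

Put $t_d(x)=x^{\otimes d}\otimes\bar x^{\otimes d}$. We call $f$ a \emph{balanced form} if $f(x)=\phi(x,\ldots,x,\bar x,\ldots,\bar x)$, where $x$ and $\bar x$ occur equally often and at most $p$ times each, and $\phi$ is a multilinear form bounded by $1$ on tuples of unit vectors. The constant $1$ is allowed.

\begin{lemma}\label{lem:two}
Let $\alpha\in\cC_{s,p}$, let $u\ne v$ be in $[s]$, and let $\omega_w$ be a frame for each $w\ne u,v$. Let $D_u$ be the component of $G(\alpha)-u$ containing $v$, and $D_v$ the component of $G(\alpha)-v$ containing $u$. Put $d=d_u(D_u)$ and $d'=d_v(D_v)$. There are balanced forms $f,g$ and a bilinear form $B$ of norm at most $1$ such that, for unit vectors $x_u,x_v$,
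\[
\int W_\alpha\prod_{w\ne u,v}\omega_w(dx_w)=B\big(f(x_u)\,t_d(x_u),\ g(x_v)\,t_{d'}(x_v)\big).
\]
\end{lemma}

\begin{proof}
A component of $G(\alpha)-u$ other than $D_u$ is joined to $u$ and avoids $v$, so it lies in $D_v$. It is therefore disjoint from the components of $G(\alpha)-v$ other than $D_v$. Apply Lemma \ref{lem:contr} to the split branches of all these other components. Those at $u$ integrate to a balanced form $f(x_u)$, and those at $v$ to a balanced form $g(x_v)$.

Delete these components and the loops at $u$ and $v$, and call the remaining graph $\Gamma$. It is connected and all its edges lie on cycles. The graph $\Gamma-u$ is $D_u$ with some branches at $v$ removed, so it is connected, and likewise for $\Gamma-v$. Hence $\Gamma$ is admissible and we take $B=B_\Gamma$.
\end{proof}

\begin{proposition}\label{prop:cross}
If $\alpha$ is non-crossing, then $K_\y(\alpha)=1$. Otherwise $|K_\y(\alpha)|\le1-\delta$.
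\end{proposition}

\begin{proof}
We have $W_\alpha=\Tr\prod_tx_{\alpha_t}x_{\alpha_t}^*$. In a non-crossing sequence some value occupies consecutive positions. Since $(xx^*)^j=xx^*$ integrates to $I_n$, deleting this value does not change $K_\y$ when $s\ge2$. For $s=1$ we have $K_\y=1$.

If $u$ and $v$ cross, apply Lemma \ref{lem:two} with all frames equal to $\omega$. By \eqref{eq:cross} we have $d\ge2$, and hence
\[
\Big\|\int f\,t_d\,d\omega\Big\|^2\le\iint|x^*x'|^{2d}\,d\omega\,d\omega\le\iint|x^*x'|^4\,d\omega\,d\omega=n(1-\delta).
\]
The same bound holds for $g\,t_{d'}$, and the claim follows.
\end{proof}

\subsection{Expansion near a basis}

We first show that $\y$ is close to a basis when $\delta$ is small. A related dimension-free statement for almost projective measurements is due to de la Salle \cite{dlS}. Our proof samples the basis from a determinantal process.

\begin{lemma}\label{lem:basis}
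An optimal basis exists. Every optimal basis is stationary and satisfies $\eps\le9\delta$.
\end{lemma}

\begin{proof}
Existence follows from compactness of the unitary group. Put $\Delta=\mathrm{diag}(|y_i|^2)$. If the coordinate vector is replaced by $e^{tS}\y$ with $S^*=-S$, the derivative of $\eps$ at $t=0$ is $-4\re\Tr(S\,\bE[\y\y^*\Delta])$. It vanishes for all such $S$ exactly when $\bE[\y\y^*\Delta]$ is Hermitian, which is \eqref{eq:stat}.

For unit vectors, the ratio of the Gram determinants of $x_1,\ldots,x_j$ and of $x_1,\ldots,x_{j-1}$ is the squared distance from $x_j$ to the span of the others. This integrates to $n-j+1$ under $\omega$. Consequently
\[
\frac1{n!}\,|\det X|^2\,\omega(dx_1)\cdots\omega(dx_n)
\]
is a probability law for the matrix $X=(x_1,\ldots,x_n)$. Each column has law $\omega/n$, and each pair of columns has density $(1-|x^*x'|^2)/(n(n-1))$ with respect to $\omega\otimes\omega$. Take $X$ with this law, independent of $\y$. Let $U=(u_1,\ldots,u_n)$ be the unitary factor in its polar decomposition. Since $|\sigma-1|\le|\sigma^2-1|$ for each singular value $\sigma$, \eqref{eq:delta} gives
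\begin{equation}\label{eq:polar}
\bE\|U-X\|_F^2\le\bE\|X^*X-I_n\|_F^2=n\delta.
\end{equation}

For a unit vector $x$, put $\psi(x)=|x^*\y|\sqrt{1-|x^*\y|^2}$. The square root is the distance from $x$ to the line $\bC\y$, so it is $1$-Lipschitz in $x$ and at most $1$. Therefore
\[
\psi(u_i)\le\psi(x_i)+|x_i^*\y|\,\|u_i-x_i\|+|(u_i-x_i)^*\y|.
\]
Take the norm $(\bE\sum_i|\cdot|^2)^{1/2}$. The first term has norm $\sqrt\delta$ by \eqref{eq:delta}. Each of the other two has norm at most $\sqrt\delta$ by \eqref{eq:iso} and \eqref{eq:polar}. Hence $\bE\sum_i\psi(u_i)^2\le9\delta$. As $\sum_i\psi(u_i)^2=1-\sum_i|u_i^*\y|^4$, some realization of $U$ is a basis with $\eps\le9\delta$.
\end{proof}

The coefficients $K_\y$ are unitarily invariant, so we may take a given stationary basis to be the standard basis $e_1,\ldots,e_n$. Let $\omega_0$ be the frame with a unit mass at each $e_i$, and put $\eta=\omega-\omega_0$. The distance from $\y$ to the basis can be of order $\sqrt\eps$. The next lemma shows that the terms of this order cancel.

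\begin{lemma}\label{lem:eta}
If the standard basis is stationary, $f$ is a balanced form and $1\le d\le p$, then $\|\int f\,t_d\,d\eta\|=O_p(n\eps)$.
\end{lemma}

\begin{proof}
Let $b$ be the first index maximizing $|y_i|$, and put $r=1-|y_b|^2$. Since $\sum_i|y_i|^4\le|y_b|^2$, we have $\bE r\le\eps$. Multiplying $\y$ by a random phase changes neither the hypotheses nor the integral, so we assume $y_b>0$. Write $\y=e_b+\z$. Then $|z_b|\le r$ and $\|\z\|^2=2(1-y_b)\le2r$. Define
\[
\Pi=n\,\bE[e_be_b^*],\qquad Q=n\,\bE[\z e_b^*].
\]
The matrix $\Pi$ is diagonal, and isotropy reads
\[
I_n=\Pi+Q+Q^*+n\,\bE[\z\z^*].
\]
The last term has Frobenius norm at most $2n\eps$, and the diagonal part of $Q$ has Frobenius norm at most $n\eps$. Taking diagonal parts gives $\|\Pi-I_n\|_F\le4n\eps$, and then $\|Q+Q^*\|_F\le6n\eps$.

With $\Delta=\mathrm{diag}(|y_i|^2)$ we have $\|\Delta\y-e_b\|\le(1-y_b^3)+r^{3/2}\le4r$. Hence $n\,\bE[\y\y^*\Delta]$ differs from $n\,\bE[\y e_b^*]=\Pi+Q$ by at most $4n\eps$ in Frobenius norm. It is Hermitian by stationarity, so $\|Q-Q^*\|_F\le8n\eps$. We conclude that
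\begin{equation}\label{eq:PQ}
\|\Pi-I_n\|_F\le4n\eps,\qquad\|Q\|_F\le7n\eps.
\end{equation}

Write $f(x)t_d(x)=\Psi(x,\ldots,x,\bar x,\ldots,\bar x)$. Here $\Psi$ is the multilinear form of $f$ times the tensor product of $2d$ further arguments, so it is multilinear of norm at most $1$. Expand $\Psi$ at $e_b$. The terms of degree at least two in $\z,\bar\z$ have norm $O_p(r)$. Therefore
\[
\int f\,t_d\,d\eta=\sum_i(\Pi_{ii}-1)\Psi(e_i,\ldots,e_i)+\sum_l\sum_i\Psi(e_i,\ldots,q_{i,l},\ldots,e_i)+O_p(n\eps),
\]
where $q_{i,l}$ stands in position $l$ and equals $Qe_i$ or its complex conjugate. In each sum over $i$, a fixed one of the $2d\ge2$ tensor factors equals $e_i$. The summands are thus orthogonal. The first sum has norm at most $\|\Pi-I_n\|_F$, and each of the others has norm at most $\|Q\|_F$. Now use \eqref{eq:PQ}.
\end{proof}

\begin{proposition}\label{prop:exp}
In a stationary basis, for every $\alpha\in\cC_{s,p}$,
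\[
K_\y(\alpha)=1-\sum_{v=1}^s\bE\big[1-P_{\alpha,v}(\ba(\y))\big]+O_p(n\eps^2).
\]
\end{proposition}

\begin{proof}
Expand $(\omega_0+\eta)^{\otimes s}$ in \eqref{eq:K}. Under $\omega_0$, the integrand vanishes unless adjacent vertices carry the same basis vector. Since $G(\alpha)$ is connected, the term without $\eta$ equals $1$.

Consider the term with $\eta$ at $v$ only. All vertices of a component $D$ of $G(\alpha)-v$ carry one basis vector, and summing over it gives $\sum_i|e_i^*x_v|^{2d_v(D)}$. This term therefore equals
\[
\frac1n\int P_{\alpha,v}(\ba(x))\,\eta(dx)=\bE\,P_{\alpha,v}(\ba(\y))-1.
\]

Group the other terms according to the first two vertices $u<v$ that carry $\eta$. The sum of a group has $\eta$ at $u$ and $v$, the frame $\omega_0$ at the other vertices $w<v$, and the frame $\omega$ at all $w>v$. By Lemmas \ref{lem:two} and \ref{lem:eta}, its modulus is at most
\[
\frac1n\Big\|\int f\,t_d\,d\eta\Big\|\,\Big\|\int g\,t_{d'}\,d\eta\Big\|=O_p(n\eps^2).\qedhere
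\]
\end{proof}

\subsection{Shuffled vectors}

Let $\ba$ be a random element of $\nabla_N$. Its \emph{shuffle} is $Z=(\zeta_i\sqrt{a_{\sigma(i)}})_{i\le N}$, where $\sigma$ is a uniform permutation, the $\zeta_i$ are uniform on the unit circle, and all these variables and $\ba$ are independent. This is an isotropic unit vector for which the standard basis is stationary. The next computation is a version of the one in \cite{BGCD}, in the form we need. Its last step extends the count of paired graphs in \cite[Proposition 2.3]{Yuan}.

\begin{proposition}\label{prop:shuffle}
For $\alpha\in\cC_{s,p}$ and $N\ge p$, we have $K_Z(\alpha)=\prod_v\bE\,P_{\alpha,v}(\ba)+O_p(1/N)$.
\end{proposition}

\begin{proof}
Expanding the inner products assigns an index in $[N]$ to each edge of $G(\alpha)$. Equality of indices partitions the edges into, say, $r$ colours. Suppose that $r_v$ colours appear at $v$. The phases make the expectation vanish unless the colouring is \emph{paired}, meaning that each colour leaves each vertex as often as it enters. A paired colouring contributes
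\begin{equation}\label{eq:col}
\frac{N^{s-1}(N)_r}{\prod_v(N)_{r_v}}\ \prod_v\bE\sum_{j_1,\ldots,j_{r_v}\text{ distinct}}\ \prod_{l=1}^{r_v}a_{j_l}^{d_{v,l}}.
\end{equation}
Here $(N)_r$ is the falling factorial, and $d_{v,l}\ge1$ edges of the $l$th colour at $v$ leave $v$. Each sum in \eqref{eq:col} is at most $1$. The incidence graph of vertices and colours is connected, with $s+r$ nodes and $\sum_vr_v$ edges. The prefactor is therefore $1+O_p(1/N)$ if this graph is a tree, and $O_p(1/N)$ otherwise.

We list the colourings that give a tree. Recall that two edges are in the same \emph{block} if they lie on a common cycle, and that the incidence graph $T$ of vertices and blocks is a tree. The blocks at $v$ are the loops at $v$ and one block for each component $D$ of $G(\alpha)-v$. The latter block has $d_v(D)$ edges leaving $v$ and as many entering.

A cycle with more than one colour yields a closed non-backtracking walk in the incidence graph of vertices and colours. So a tree colouring is constant on blocks, and in particular paired. At each $v$ it induces a partition $\pi_v$ of the blocks at $v$ into $r_v$ classes. Splitting each $v$ in $T$ according to $\pi_v$ gives a forest with $1+\sum_v(r_v-1)$ components, each of a single colour. The tree condition $r=1+\sum_v(r_v-1)$ says that these colours are distinct. Conversely, every family $(\pi_v)$ arises in this way, because different copies of $v$ lie in different components of the forest.

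We may thus sum over each $\pi_v$ separately. This removes the restriction to distinct indices in \eqref{eq:col} and gives $\bE\,P_{\alpha,v}(\ba)$, since each loop contributes $\sum_ja_j=1$.
\end{proof}

\section{Convergence of spectral moments}

The following lemma reduces all our statements to the coefficients $K$.

\begin{lemma}\label{lem:mom}
Let $N=N(k)\ge k$, let $Y_1,\ldots,Y_m$ be i.i.d.\ copies of an isotropic unit vector $Y\in\bC^N$, and assume \eqref{eq:ass}. If $K_Y(\alpha)\to\kappa(\alpha)$ for every $\alpha$, then there is a unique probability measure with moments
\begin{equation}\label{eq:kappa}
\sum_{s=1}^pc^s\sum_{\alpha\in\cC_{s,p}}\kappa(\alpha)\prod_{v=1}^sm^{(\tau)}_{\deg_v(\alpha)},\qquad p\ge1,
\end{equation}
and the ESD of $M=\sum_j\tau_jY_jY_j^*$ converges to it almost surely.
\end{lemma}

\begin{proof}
Expanding the trace gives
\[
\frac1N\bE\Tr M^p=\sum_{s=1}^p\Big(\frac mN\Big)^s\sum_{\alpha\in\cC_{s,p}}K_Y(\alpha)\ \frac1{m^s}\sum_{j_1,\ldots,j_s\text{ distinct}}\ \prod_{v=1}^s\tau_{j_v}^{\deg_v(\alpha)}.
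\]
By inclusion-exclusion and \eqref{eq:ass}, the last sum differs from the unrestricted one by $O(m^{s-1})$. Hence the expected moments tend to \eqref{eq:kappa}.

Proposition \ref{prop:cross} gives $|\kappa|\le1$. Moreover $|m_q^{(\tau)}|\le(eA)^qq!$, and $\sum_{\alpha\in\cC_{s,p}}\prod_v\deg_v(\alpha)!=\frac{p!}{s!}\binom{p-1}{s-1}$. So \eqref{eq:kappa} has modulus at most $e^c(2eA)^pp!$. Carleman's condition holds, and the mean ESD converges to the unique law with these moments.

Changing one $Y_j$ is a perturbation of rank at most two. It changes the spectral distribution function $F$ by at most $2/N$. The bounded differences inequality gives $\bP(|F(x)-\bE F(x)|>t)\le2\exp(-t^2N^2/2m)$. This is summable in $k$, and we apply the Borel-Cantelli lemma at every rational $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:p1}

(i) Since $k\eps=\Lambda_k(\nabla)$ is bounded, Proposition \ref{prop:exp} gives
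\[
K_\y(\alpha)=1-\frac1k\int h_\alpha\,d\Lambda_k+O\Big(\frac n{k^2}\Big).
\]
The function $h_\alpha$ is continuous and $n/k\to0$. Hence $K_\y(\alpha)^k\to\exp(-\int h_\alpha\,d\Lambda)$. We conclude by \eqref{eq:power} and Lemma \ref{lem:mom}.

(ii) By Lemma \ref{lem:basis}, $k\delta\ge k\eps/9\to\infty$. Proposition \ref{prop:cross} shows that $K_\y(\alpha)^k$ equals $1$ for non-crossing $\alpha$ and tends to $0$ otherwise. Lemma \ref{lem:mom} applies again. The same argument shows, with no condition on $n$, that
\begin{equation}\label{eq:crit}
k\delta\to\infty\ \Longrightarrow\ \text{the ESD converges almost surely to }\mu_\infty.
\end{equation}

(iii) Use optimal bases. Since $\nabla$ is compact and metrizable, every subsequence has a further subsequence along which $\Lambda_k$ converges weakly or its mass tends to infinity. Parts (i) and (ii) apply along subsequences. If $n$ is fixed, every weak limit is supported on the closed set $\nabla_n$.

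It remains to realize the limits. By \eqref{eq:crit}, the uniform law on the sphere of $\bC^n$ with fixed $n\ge2$ gives $\mu_\infty$. Next let $\Lambda$ have finite support in $\nabla_n\setminus\{\one\}$. For large $k$, let $\ba$ take each value $\ba'$ in this support with probability
\[
\frac{\Lambda(\{\ba'\})}{k\,(1-P_2(\ba'))},
\]
and the value $\one$ otherwise. Let $\y\in\bC^n$ be the shuffle of $\ba$. The standard basis is stationary and $\Lambda_k=\Lambda$.

The set $\bigcup_n\nabla_n\setminus\{\one\}$ is dense in $\nabla$: keep the first few entries of a point and divide the remaining mass into many equal pieces, and approximate $\one$ by $(1-r,r,0,\ldots)$. So any finite measure $\Lambda$ is a weak limit of measures $\Lambda^{(j)}$ with finite support in $\nabla_{n_j}\setminus\{\one\}$. Let $j=j(k)\to\infty$ so slowly that the construction is possible and $n_j/k\to0$. Then (i) gives the limit $\mu_\Lambda$. Together with Lemma \ref{lem:mom}, this also proves that $\mu_\Lambda$ exists and is unique. If $\Lambda$ is supported on $\nabla_n$, we can take $n_j=n$ for all $j$. \qed

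\begin{remark}\label{rem:shuffle}
In the product basis, $\bE\,P_{\alpha,v}(\ba(Y))=(\bE\,P_{\alpha,v}(\ba(\y)))^k$. By Proposition \ref{prop:shuffle}, the limit in (i) is therefore unchanged if the coordinates of each $Y_j$ are independently permuted and given random phases.
\end{remark}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:p2}

Let $\beta_p=\sum_sc^s\,\#\cC_{s,p}$ be the $p$th moment of the Poisson law $\mu_0$. This law has unbounded support in $[0,\infty)$, so $\beta_p^{1/p}\to\infty$. Put $|\Lambda|=\Lambda(\nabla)$.

(i) By \eqref{eq:hb}, $\int x^p\,d\mu_\Lambda\ge e^{-p|\Lambda|}\beta_p$. Hence the support is unbounded. (Compare \cite[Proposition 2.7]{BGCD}.)

(ii) We first show that
\begin{equation}\label{eq:small}
\int x^p\,d\mu=o(\beta_p)\quad\text{as }p\to\infty,\qquad\text{for }\mu=\mu_\infty\text{ and for }\mu=\mu_\Lambda\text{ with }\Lambda\ne0.
\end{equation}
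This is clear for $\mu_\infty$, which has compact support. Fix $L\ge1$. A sequence of length $p$ with $\cro(\alpha)\le L$ is determined by the positions of each of its crossing values and by a non-crossing partition of the other positions. There are at most $(L+1)^p4^p$ such sequences. By \eqref{eq:hb},
\[
\int x^p\,d\mu_\Lambda\le\big(4(L+1)(1+c)\big)^p+e^{-L|\Lambda|}\beta_p.
\]
Dividing by $\beta_p$ and letting first $p$ and then $L$ tend to infinity proves \eqref{eq:small}.

Pass to a subsequence along which $k/n$ is bounded, and put $\ell=\lceil n/k\rceil$. Then $2\ell\le n$ for large $k$, and along a further subsequence $k\ell/n\to\gamma\in[1,\infty)$. Let $\y'=(\zeta_1,\zeta_2)/\sqrt2$, with $\zeta_1,\zeta_2$ independent and uniform on the unit circle. Every monomial in the coordinates of $\y'$ and their conjugates has non-negative mean. Thus $0\le K_{\y'}\le1$. Also $K_{\y'}(1,2,1,2)=3/4$.

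Decompose $\bC^n$ orthogonally into $\ell$ planes and $n-2\ell$ lines. For each plane, let $\y$ be a copy of $\y'$ in that plane with probability $2/n$. For each line, let $\y$ be a unit vector on it with probability $1/n$. Then \eqref{eq:iso} holds. Since $G(\alpha)$ is connected, $W_\alpha$ vanishes unless all its arguments lie in the same summand. Therefore
\[
K_\y(\alpha)^k=\Big(1-\frac{2\ell}n\big(1-K_{\y'}(\alpha)\big)\Big)^k\longrightarrow e^{-2\gamma(1-K_{\y'}(\alpha))}\in[e^{-2\gamma},1].
\]
By Lemma \ref{lem:mom}, the ESD converges almost surely to a law $\mu$ with $\int x^p\,d\mu\ge e^{-2\gamma}\beta_p$ for all $p$. By \eqref{eq:small}, it differs from $\mu_\infty$ and from every $\mu_\Lambda$ with $\Lambda\ne0$. Its fourth moment is smaller than $\beta_4$, so it also differs from $\mu_0$. \qed

\subsection{Proof of Theorem \ref{thm:unit}}\label{sec:p3}

Put $\rho=|\bE\xi_1^2|\le1$. Expanding the fourth moment of the inner product of two independent base vectors gives
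\[
1-\delta=\frac{2n-1+(n-1)\rho^4}{n^2}.
\]
For $n\ge3$ this is at most $7/9$, and (i) follows from \eqref{eq:crit}. From now on $n=2$.

\medskip\noindent{\bf Step 1: convergence.} Use the basis in which $\y$ has coordinates $(\xi_1\pm\xi_2)/2$. Exchanging $\xi_1$ and $\xi_2$ changes the sign of the second coordinate only, so this basis is stationary. If $\xi_1\bar\xi_2=e^{\mathrm i\theta}$, the squared moduli of the coordinates are $(1\pm\cos\theta)/2$. Hence $x=4a_1a_2=\sin^2\theta$ and $1-P_2=x/2$. The measure in the theorem is thus the one in \eqref{eq:Lk}.

Since $\bE\cos2\theta=\rho^2$, its mass is $k(1-\rho^2)/4$, which is at most $k(1-\rho^4)/4=k\delta$. The two convergence statements follow from \eqref{eq:crit} and Theorem \ref{thm:main}(i).

\medskip\noindent{\bf Step 2: every measure occurs.} Let $\Lambda$ have finitely many atoms $x_l\in(0,1]$, with masses $b_l$, and no other mass. Let $\xi_1=\pm e^{\mathrm i\phi}$ with an independent fair sign, where $\phi=\arcsin\sqrt{x_l}$ with probability $b_l/(kx_l)$ and $\phi=0$ otherwise. The probability that both $\xi_1$ and $\xi_2$ have a non-zero angle is $O(k^{-2})$. It follows that $\Lambda_k\to\Lambda$. Such measures are weakly dense among the finite measures on $[0,1]$, and a diagonal choice gives all the others.

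\medskip\noindent{\bf Step 3: the limit determines $\Lambda$.} On $\nabla_2$ we have $P_d=P_{d-1}-\frac x4P_{d-2}$, with $P_0=2$ and $P_1=1$. For $d\ge1$, therefore, $P_d$ is a polynomial in $-x$ with non-negative coefficients, constant term $1$ and degree $\lfloor d/2\rfloor$. Also $\sum_Dd_v(D)\le p/2$, because as many non-loop edges enter $v$ as leave it. Thus
\[
h_\alpha=2\sum_v\frac{P_{\alpha,v}-1}{-x}
\]
is a polynomial in $-x$ with non-negative coefficients. For $p=4(j+1)$ its degree is at most $j$, with equality for $\alpha=(1,2,1,2,\ldots,1,2)$.

Let $\Lambda\ne\Lambda'$ be finite measures on $[0,1]$. Let $j\ge0$ be the least integer for which their integrals of $(-x)^j$ differ, and say that the integral for $\Lambda$ is larger. Then $\int h_\alpha\,d\Lambda\ge\int h_\alpha\,d\Lambda'$ for every $\alpha$ of length $p=4(j+1)$, with strict inequality for at least one. By \eqref{eq:LK}, the $p$th moments of $\mu_\Lambda$ and $\mu_{\Lambda'}$ differ. Moreover $\mu_\Lambda\ne\mu_\infty$ by Theorem \ref{thm:sharp}(i).

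Finally, suppose that the ESD converges almost surely. Every subsequence has a further subsequence along which $\Lambda_k$ converges weakly or its mass tends to infinity. By Step 1 and the injectivity just proved, the outcome is the same for all these subsequences. This proves the necessity of the condition. \qed

\subsection{Proof of Corollary \ref{cor}}\label{sec:p4}

The variable $(\im\xi_1\bar\xi_2)^2$ equals $0$ or $\sin^2(2\sqrt{2\lambda/k})$, each with probability $1/2$. Hence $\Lambda_k$ tends to the measure $\Lambda$ with mass $2\lambda$ at $x=0$, that is, at $\one$. The ESD converges to $\mu_\Lambda$ by Theorem \ref{thm:unit}. Put $\theta=1-q$.

\medskip\noindent{\bf Step 1: the equation.} Let $Z\in\bC^N$ be the shuffle of $(q+\theta/N,\theta/N,\ldots,\theta/N)$, where now $N$ runs through the integers and $m/N\to c$. By Proposition \ref{prop:shuffle} and \eqref{eq:h1},
\[
K_Z(\alpha)\to q^{2h_\alpha(\one)}=\exp\Big(-\int h_\alpha\,d\Lambda\Big).
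\]
By Lemma \ref{lem:mom}, the ESD of $\sum_{j\le m}Z_jZ_j^*$ also tends to $\mu_\Lambda$. Let $i$ be the position of the large coordinate of $Z$, and let $\zeta'$ be its vector of phases with the $i$th entry resampled. Then
\[
Z'=\sqrt q\,\zeta_ie_i+\sqrt{c\theta/m}\;\zeta'
\]
is a sum of two independent vectors, and $\|Z-Z'\|\to0$ uniformly. For $N\times m$ matrices $U,V$, the fourth power of the L\'evy distance between the ESDs of $UU^*$ and $VV^*$ is at most $2N^{-2}\|U-V\|_F^2(\|U\|_F^2+\|V\|_F^2)$ \cite[Lemma 2.7]{Bai}. So we may replace $Z$ by $Z'$.

We use the following theorem of Dozier and Silverstein \cite[Theorem 1.1]{DS}. Let $X$ be an $N\times m$ matrix whose entries are i.i.d.\ with a fixed centered law of variance one, and let $N/m\to\gamma>0$ and $\sigma>0$. Let $R$ be independent of $X$, and suppose that the ESD of $RR^*/m$ converges almost surely to a deterministic law $\nu$. Then the ESD of $(R+\sigma X)(R+\sigma X)^*/m$ converges almost surely to a law $\mu$, and $\fm(z)=\int(x-z)^{-1}\mu(dx)$ satisfies
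\[
\fm(z)=\int\frac{\nu(dt)}{t/b-bz+\sigma^2(1-\gamma)},\qquad b=1+\sigma^2\gamma\,\fm(z),\qquad\im z>0.
\]
In our case $\gamma=1/c$ and $\sigma^2=c\theta$. The matrix $RR^*/m$ is $q$ times the diagonal matrix of occupation numbers, so $\nu$ is the law of $q$ times a Poisson variable of mean $c$. This gives \eqref{eq:DS}.

\medskip\noindent{\bf Step 2: the support.} Define the meromorphic functions
\[
g(w)=\int\frac{\nu(dt)}{t-w},\qquad\varphi(w)=w\,(1-\theta g(w))^2+\theta(c-1)(1-\theta g(w)),
\]
and put $w(z)=b^2z-\theta(c-1)b$. Equation \eqref{eq:DS} says that $\fm(z)=b\,g(w(z))$. It follows that $1/b=1-\theta g(w(z))$ and $z=\varphi(w(z))$.

Let $\Omega$ be the set of points at distance at least $q/4$ from $\{0,q,2q,\ldots\}$. Since $\nu$ has moments of all orders, $g=O(|w|^{-1})$ and $g'=O(|w|^{-2})$ on $\Omega$. Hence $\varphi(w)=w+O(1)$ and $\varphi'(w)=1+O(|w|^{-1})$ there. Choose $L\ge1$ such that $\re\varphi'\ge1/2$ and $|g|\le1/2$ on $\Omega\cap\{|w|\ge L\}$. Then $\varphi$ is injective on the convex set $\{\im w>L\}$.

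For an integer $j\ge L/q$, let $J_j=(q(j+\frac14),q(j+\frac34))$ and $\Sigma_j=J_j+\mathrm i(0,\infty)$. The function $\varphi$ is real and increasing on $J_j$, and $\im\varphi(w)\ge\frac12\im w$ on $\Sigma_j$. Take $w\in\Sigma_j$ with $\im w$ large, and put $z=\varphi(w)$. Then $b=1+O(1/|z|)$, so $w(z)=z+O(1)$. Both $w$ and $w(z)$ lie in $\{\im w>L\}$ and are mapped to $z$ by $\varphi$. They are therefore equal, and
\[
\fm(\varphi(w))=\frac{g(w)}{1-\theta g(w)}.
\]
By the identity theorem this holds on all of $\Sigma_j$. The right side is analytic near $J_j$ and real on $J_j$, where $\varphi'>0$. Thus $\fm$ extends analytically across the interval $\varphi(J_j)$, with real values on it. By Stieltjes inversion, this interval misses the support of $\mu_\Lambda$.

The intervals $\varphi(J_j)$ move to $+\infty$ with $j$, and the support is an unbounded subset of $[0,\infty)$ by Theorem \ref{thm:sharp}(i). It therefore has infinitely many components. \qed

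\end{document}
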